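# Conjugate Gradient Rates for Monotone Gradient Equations with Spectral Gaps, with Application to Absolute Value Equations Associated with Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a positive definite linear system with spectrum in a set $E$, the worst-case convergence factor of the conjugate gradient method is $e^{-g_E(0)}$, where $g_E$ is the Green function of $E$. We prove a global nonlinear counterpart. Let $E\subset(0,\infty)$ be a union of $m$ intervals, and let $F$ be a $C^1$ mapping whose Jacobians are symmetric with spectrum in $E$. Nothing is assumed about their eigenvectors. For small $\varepsilon$, the dimension-independent number of evaluations of $F$ that a deterministic method needs to solve $F(x)=0$ to relative accuracy $\varepsilon$ is $\log(1/\varepsilon)/g_E(0)$, up to a factor depending only on $m$. The upper bound holds from every initial point and uses $O(m)$ stored vectors. It also covers certain nonsmooth mappings, including absolute value equations $Ax-|x|=b$ associated with second-order cones when $A-I$ is symmetric positive definite.

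**Keywords:** absolute value equation; second-order cone; conjugate gradient method; spectral gap; Green function; evaluation complexity

## 1. Introduction

Our starting point is the absolute value equation associated with second-order cones (SOCAVE)

$$Ax-|x|=b, \tag{1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Here $|x|=\sqrt{x\circ x}$ is the Jordan absolute value for a Cartesian product $\mathcal K$ of second-order cones. Equivalently, $|x|=2P_{\mathcal K}(x)-x$, where $P_{\mathcal K}$ is the projection onto $\mathcal K$.

Gao, Liu, Zou and Wang [1] view (1) as a monotone equation

$$F(x)=0, \tag{2}$$

and solve it by a modified spectral conjugate gradient (MSCG) method. Their method stores few vectors and uses only values of $F$. They prove convergence to the unique solution when $A-I$ is symmetric positive definite, without a rate. Many methods of this type are built on the projection step of [2]; a recent example is [3].

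The model for these methods is the linear conjugate gradient method, whose speed reflects the whole spectrum. If the eigenvalues lie in $E$, its worst-case convergence factor is $e^{-g_E(0)}$ [4,5]. For $E=[1,2]\cup[\kappa,2\kappa]$, this means order $\log\kappa$ steps per digit, whereas the convex hull of $E$ gives order $\sqrt\kappa$. We ask whether any method that uses only values of $F$ can keep this speed on nonlinear equations.

For a single interval and $F=\nabla f$, Nesterov's method does so up to a constant factor [6]. For other spectral sets, refs. [7,8] obtained accelerated rates for linear problems and local results for nonlinear ones. Two clusters were also studied in [9]. Ref. [10] extended global acceleration to monotone operators through a decomposition, with bounds that do not involve gaps.

The closest work is that of Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [11]. They assume that $f$ is a sum of $m$ non-interacting functions on fixed orthogonal subspaces. Under this assumption they obtain, up to logarithmic factors, the product of the square roots of the $m$ condition numbers, together with a nearly matching lower bound. Their assumption generally fails for (1), where the eigenspaces of the Jacobian move with $x$.

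We show that no such assumption is needed. Throughout, the spectral set consists of $m$ *bands*,

$$E=\bigcup_{i=1}^m[\alpha_i,\beta_i],\qquad 0<\alpha_1<\beta_1<\alpha_2<\dots<\beta_m . \tag{3}$$

We work with a class $\mathcal F(E)$ of gradient mappings. It contains every $C^1$ mapping whose Jacobians are symmetric with spectrum in $E$. It also contains the mapping of (1) when $A$ is symmetric and $\sigma(A)+[-1,1]\subset E$.

Let $N(E,\varepsilon)$ be the least number of evaluations with which a deterministic method, given $E$, guarantees

$$\|x-x^*\|\le\varepsilon\|x_0-x^*\|$$

for every dimension, every $x_0$ and every $F\in\mathcal F(E)$, where $F(x^*)=0$. Arithmetic is exact. Our contributions are the following.

(i) Every spectral gap yields a global inequality between the values of $f$ and $\nabla f$ (Lemma 2).

(ii) For $0<\varepsilon\le(\beta_1-\alpha_1)/(2\beta_1)$,
$$\frac{\log(1/\varepsilon)}{3\,g_E(0)}\le N(E,\varepsilon)\le C_m\frac{\log(1/\varepsilon)}{g_E(0)},$$
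where $C_m$ depends only on $m$ (Theorem 1). The lower bound follows from a classical argument for linear equations. To our knowledge, the upper bound is new for every $m\ge2$.

(iii) A product bound of the kind proved in [11] holds on all of $\mathcal F(E)$ (Theorem 2). Moreover, one method attains the asymptotic rate in (ii) without knowing $E$ (Theorem 3).

(iv) These upper bounds apply to (1) when $A-I$ is symmetric positive definite (Corollary 1).

Section 2 introduces the class $\mathcal F(E)$ and the gap inequality. Section 3 describes the algorithm, and Section 4 analyzes it. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

Norms are Euclidean. The letters $C$ and $C_m$ denote positive constants that are, respectively, absolute and dependent only on $m$. They may change from line to line.

**Definition 1.** *For a compact set $E\subset\mathbb R$, let $\mathcal F(E)$ be the class of Lipschitz mappings $F=\nabla f:\mathbb R^n\to\mathbb R^n$ such that, for every real $\lambda\notin E$, the mapping $F-\lambda I$ is a bijection with a Lipschitz inverse $R_\lambda$.*

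In other words, the real Lipschitz spectrum of $F$ in the sense of Kachurovskij [12] lies in $E$. The class is invariant under $F\mapsto F(y+\cdot)-c$.

**Proposition 1.** *If $F$ is $C^1$ and every $F'(x)$ is symmetric with spectrum in $E$, then $F\in\mathcal F(E)$.*

**Proof.** The mapping $F$ is a Lipschitz gradient, and $\|(F'(x)-\lambda I)^{-1}\|\le1/\operatorname{dist}(\lambda,E)$. By Hadamard's theorem [13], a $C^1$ self-map of $\mathbb R^n$ with uniformly bounded inverse Jacobians is a diffeomorphism. Its inverse has a bounded derivative. □

**Proposition 2.** *If $A$ is symmetric, then $F(x)=Ax-|x|-b$ belongs to $\mathcal F(\sigma(A)+[-1,1])$.*

**Proof.** The mapping $|x|=2P_{\mathcal K}(x)-x$ is nonexpansive, and it is the gradient of $\|P_{\mathcal K}(x)\|^2-\frac12\|x\|^2$. If $\operatorname{dist}(\lambda,\sigma(A))>1$, then $\|(A-\lambda I)^{-1}\|<1$. The contraction principle now gives a Lipschitz inverse of $F-\lambda I$. □

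**Lemma 1.** *Let $F=\nabla f\in\mathcal F(E)$ and $\lambda\notin E$, and put*
$$\phi_\lambda(v)=\langle v,R_\lambda v\rangle-f(R_\lambda v)+\tfrac\lambda2\|R_\lambda v\|^2 .$$

*(a) $F$ has Lipschitz constant $\max_{\xi\in E}|\xi|$, and $F-(\min E)I$ is monotone.*

*(b) $\nabla\phi_\lambda(v)=R_\lambda v$ and $\partial_\lambda\phi_\lambda(v)=\frac12\|R_\lambda v\|^2$.*

*(c) For real $c_0,c_1$, we have $c_0I+c_1R_\lambda\in\mathcal F(\{c_0+c_1/(\xi-\lambda):\xi\in E\})$.*

**Proof.** (a) Almost everywhere, $F'$ exists and is symmetric. It has no eigenvalue $\lambda\notin E$, because $R_\lambda$ is Lipschitz. Both assertions follow.

(b) The identity $R_{\lambda'}v=R_\lambda(v+(\lambda'-\lambda)R_{\lambda'}v)$ shows that $R_\lambda v$ is also locally Lipschitz in $\lambda$. The expression defining $\phi_\lambda$ is stationary with respect to the vector $R_\lambda v$. Hence the chain rule gives both formulas almost everywhere. Their right-hand sides are continuous, so they hold everywhere.

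(c) It suffices to treat $R_\lambda$, which is a bi-Lipschitz gradient mapping. For $\nu\ne0$,
$$R_\lambda-\nu I=-\nu\,\big(F-(\lambda+1/\nu)I\big)\circ R_\lambda .$$
This is a bi-Lipschitz bijection when $\lambda+1/\nu\notin E$. □

The next lemma is the basis of our analysis. Its proof applies the two-point inequality for smooth functions, as in [14], to $\phi_\lambda$ with $\lambda$ inside a gap.

**Lemma 2.** *Let $F=\nabla f\in\mathcal F(E)$ and $(\alpha,\beta)\cap E=\emptyset$. For any $x,y$, write $\Delta x=y-x$ and $\Delta F=F(y)-F(x)$. Then*

$$\Big|f(y)-f(x)-\tfrac12\langle F(x)+F(y),\Delta x\rangle\Big|\le\frac{\langle\Delta F-\alpha\Delta x,\ \Delta F-\beta\Delta x\rangle}{2(\beta-\alpha)}. \tag{4}$$

*If in addition $E\subset[0,\infty)$ and $0<2\alpha\le\beta$, then*

$$0\le f(y)-f(x)-\langle F(x),\Delta x\rangle\le\alpha\|\Delta x\|^2+\beta^{-1}\|\Delta F\|^2. \tag{5}$$

**Proof.** Put $\lambda=(\alpha+\beta)/2$, $h=(\beta-\alpha)/2$, $v=F(x)-\lambda x$, $v'=F(y)-\lambda y$ and $\Delta v=v'-v$. By Lemma 1, $R_\lambda$ is $1/h$-Lipschitz. Thus both functions $\psi_\pm=\frac1{2h}\|\cdot\|^2\pm\phi_\lambda$ are convex with $2/h$-Lipschitz gradients. Such functions satisfy [6]
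$$\psi_\pm(v')-\psi_\pm(v)-\langle\nabla\psi_\pm(v),\Delta v\rangle\ge\tfrac h4\|\nabla\psi_\pm(v')-\nabla\psi_\pm(v)\|^2 .$$
Expanding the two inequalities gives
$$\big|\phi_\lambda(v')-\phi_\lambda(v)-\tfrac12\langle x+y,\Delta v\rangle\big|\le\frac{\|\Delta v\|^2-h^2\|\Delta x\|^2}{4h}.$$
After substituting the definitions of $\phi_\lambda$, $v$ and $v'$, this is (4).

If $E\subset[0,\infty)$, then $f$ is convex, which gives the first inequality in (5). By (4), the middle term of (5) is at most
$$\frac{\|\Delta F\|^2-2\alpha\langle\Delta F,\Delta x\rangle+\alpha\beta\|\Delta x\|^2}{2(\beta-\alpha)} .$$
Now use monotonicity and $2(\beta-\alpha)\ge\beta$. □

From now on, $E$ has the form (3). We recall some facts from potential theory [15]. The Green function with pole at infinity is
$$g_E(z)=\int\log|z-\xi|\,d\nu_E(\xi)-\log\operatorname{cap}E,$$
where $\nu_E$ is the equilibrium measure. It is continuous and subharmonic on $\mathbb C$, zero on $E$, and positive and harmonic elsewhere. It decreases when $E$ is enlarged. The Bernstein–Walsh inequality states that $|p(z)|\le e^{g_E(z)\deg p}\max_E|p|$ for every polynomial $p$.

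Define

$$\gamma(t)=g_E(-t),\qquad w(t)=\max_i\int_{\alpha_i}^{\beta_i}\frac{t\,d\xi}{(\xi+t)^2}=\max_i\frac{t(\beta_i-\alpha_i)}{(\alpha_i+t)(\beta_i+t)}. \tag{6}$$

The integral formula for $g_E$ shows that $\gamma$ is positive, increasing and concave on $[0,\infty)$, and that $\gamma(t)=\max_{|z|\le t}g_E(z)$. For $t>0$, the number $w(t)\in(0,1)$ measures the width of the bands as seen from the level $t$. The function $\log w$ is $1$-Lipschitz in $\log t$.

**Lemma 3.** *(a) If $[\alpha,\beta]$ is a band and $\beta\ge2\alpha$, then $w(\alpha),w(\beta)\ge1/6$ and $\gamma(\alpha)\le12\sqrt{\alpha/\beta}\,\gamma(\beta)$.*

*(b) If $0<s<t$, then $\gamma(s)\log(t/s)\le\gamma(t)\log(36/w(s)^2)$.*

*(c) $\gamma(\beta_m)\le\log(12/w(\beta_m))$.*

**Proof.** For an interval $J$ with midpoint $c$, put $\zeta=2(z-c)/|J|$. Then $g_J(z)=\log|\zeta+\sqrt{\zeta^2-1}|$, which lies between $\log|\zeta|$ and $\log(3|\zeta|)$ when $|\zeta|\ge1$. If $J\subset E\cap[0,\rho)$ and $s<\rho$, the maximum principle on $\{|z|<\rho\}\setminus J$ gives

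$$\gamma(s)\min_{|z|=\rho}g_J(z)\le\gamma(\rho)\,g_J(-s). \tag{7}$$

(a) The bounds on $w$ follow from (6). Take $J=[\alpha,\beta]$ and $\rho=2\beta$. The minimum in (7) is at least $\log2$, and $\gamma(2\beta)\le2\gamma(\beta)$ by concavity. Finally,
$$g_J(-\alpha)=\operatorname{arccosh}\big(1+4\alpha/(\beta-\alpha)\big)\le4\sqrt{\alpha/\beta}.$$

(b) Write $w=w(s)$. If $t<4s/w$, the claim follows from the monotonicity of $\gamma$. Suppose that $t\ge4s/w$. At level $s$, the integrand in (6) is at most $1/s$, and its integral over $\xi>2s/w$ is at most $w/2$. Hence $E\cap[0,2s/w]$ contains an interval $J$ of length $sw/2$. We have $g_J(-s)\le\log(36/w^2)$, and $g_J\ge\log(t/s)$ on $|z|=t$. Apply (7).

(c) Some band $J$ has length at least $\beta_mw(\beta_m)$, and $g_E\le g_J$. □

## 3. The Algorithm

Fix $F\in\mathcal F(E)$. The method passes through a chain of shifted equations.

**Subproblem $P(s,u)$**, for $s,u>0$. *Given $c,p\in\mathbb R^n$, let $H(y)=F(y)+sy-c$, let $y^*$ be the zero of $H$, and let $r=\|p-y^*\|$. Return $y$ and $F(y)$ such that*

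$$\|H(y)\|\le e^{-u}s\,r. \tag{8}$$

We call $p$ the starting point. Let $S(s,u)$ be the least number of evaluations that solves $P(s,u)$ for all data and all $F\in\mathcal F(E)$. It is nondecreasing in $u$. Since $H$ is $s$-strongly monotone, (8) implies $\|y-y^*\|\le e^{-u}r$. Restarting therefore gives

$$S(s,ku)\le kS(s,u),\qquad k=1,2,\dots \tag{9}$$

Large shifts are easy. If $t=\beta_me^u$ with $u\ge1$, the iteration $y\leftarrow(c-F(y))/t$ contracts by $e^{-u}$. After three steps the residual is at most $2te^{-3u}r$. Hence

$$S(\beta_me^u,2u)\le4. \tag{10}$$

To lower the shift, we solve a subproblem at level $s$ by calls at a level $t\ge s$. The *proximal equation at $p$* is

$$H(y)+(t-s)(y-p)=0, \tag{11}$$

and it is an equation of level $t$. Denote its solution by $\bar p$. A *proximal step from $p$* is a call of $P(t,1)$ for (11) with starting point $p$.

**Lemma 4.** *We have $\|\bar p-y^*\|\le(1-s/t)r$. The output $y$ of a proximal step satisfies*
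$$\|y-y^*\|\le(1-s/t+e^{-1})r,\qquad\|H(y)\|\le2tr.$$

**Proof.** Strong monotonicity gives $t\|\bar p-y^*\|^2\le(t-s)\langle p-y^*,\bar p-y^*\rangle$. This yields the first claim and also $\|\bar p-p\|\le r$. Hence $\|y-\bar p\|\le e^{-1}r$ and $\|H(y)\|\le e^{-1}tr+t\|y-p\|\le2tr$. □

We use three reductions. The first is valid for any $s\le t$. It combines the accelerated proximal scheme of [16] with the recursive regularization of [17].

**Algorithm 1** (crossing a wide band).

**Step 0.** The data are $c$, $p$ and $0<s\le t$.

**Step 1.** If $s=t$, return the output of $P(t,1)$.

**Step 2.** If $t\le2s$, obtain $p'$ from $p$ by 18 successive proximal steps. Otherwise put $\tau=1/(t-s)$, $\sigma_0=0$ and $y_0=v_0=p$. For $0\le k<\lceil24\sqrt{t/s}\rceil$, do the following.

- Choose $a_k>0$ with $a_k^2=\tau(\sigma_k+a_k)$. Set $\sigma_{k+1}=\sigma_k+a_k$ and $z_k=(\sigma_ky_k+a_kv_k)/\sigma_{k+1}$.
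- Obtain $y_{k+1}$ from $P(t,2)$ for the proximal equation at $z_k$, started at $z_k$.
- Set $v_{k+1}=v_k-a_kH(y_{k+1})$.

In this second case, let $p'$ be the last $y_k$.

**Step 3.** Put $s'=\min\{2s,t\}$. Replace $(s,c,p)$ by $(s',c+(s'-s)p',p')$ and go to Step 1.

The second reduction crosses a gap by several short steps and one long step. This pattern is familiar from projective integration [18] and from [9,11].

**Algorithm 2** (crossing a gap).

**Step 0.** The data are $c$, $p$, an interval $(\alpha,\beta)\subset(0,\infty)\setminus E$, and $u,u'\ge24$. The levels $s=\alpha e^u$ and $t=\beta e^{-u'}$ must satisfy $t\ge2s$. Put $k=\lceil4\log(t/\alpha)/u'\rceil$.

**Step 1.** Obtain $y_0$ by a proximal step from $p$.

**Step 2.** For $0\le j<k$, obtain $y_{j+1}$ from $P(t,u')$ for the proximal equation at $y_j$, started at $y_j-H(y_j)/t$.

**Step 3.** On the sixth visit to this step, return $y_k$. Otherwise set $p=y_k-H(y_k)/s$ and go to Step 1.

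The third reduction is used where all bands look narrow. Put $\Gamma=(8m+13)^m$, and let $K\ge24$ be a sufficiently large integer depending only on $m$. For a polynomial $\pi(\xi)=\sum\pi_j\xi^j$, write $\|\pi\|_1=\sum|\pi_j|$.

**Lemma 5.** *Let $0<\delta\le e^{-K}$, and let $E'\subset[\delta,1]$ be a union of at most $m$ intervals of length at most $\delta^\Gamma$. There are $d\in(0,\delta]$ and at most $m$ nodes $\lambda_i\in E'$ with the following properties.*

*(a) The nodes are at least $d$ apart, and every point of $E'$ is within $d^{8m+12}$ of a node.*

*(b) The Lagrange polynomial with $\pi(\lambda_i)=1/\lambda_i$ satisfies $\|\pi\|_1\le m2^md^{-m}\le\delta^{-\Gamma}$.*

**Proof.** Choose one point in each interval. For $0\le j\le m$, put $d_j=\delta^{(8m+13)^j}$, and join two chosen points if their distance is less than $d_j$. The partitions into connected components become finer with $j$ and have at most $m$ classes. Thus two consecutive partitions, with indices $j$ and $j+1$, coincide.

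Take $d=d_j$ and one node from each class. Every point of $E'$ is within $md_{j+1}\le d^{8m+12}$ of a node, which proves (a). Part (b) follows from Lagrange's formula and $d\ge\delta^{\Gamma/(8m+13)}$. □

**Algorithm 3** (crossing narrow bands).

**Step 0.** The data are $c$, $p$, $u\ge K$ and $\delta=e^{-u}$, with $w(t)\le\delta^\Gamma$ and $\delta t\le s\le t$. Take $\pi$ from Lemma 5 for $E'=\{(\xi+s)/(\xi+t):\xi\in E\}$. Obtain $y$ by a proximal step from $p$.

**Step 1.** For a vector $z$, let $Y(z)$ be the output of $P(t,(\Gamma+2)u)$, started at $y$, for the equation $F(y')+ty'=F(y)+ty+z$. Compute
$$\tilde q_0=-H(y),\qquad\tilde q_{j+1}=H(Y(\tilde q_j))-H(y)\quad(0\le j<\deg\pi).$$

**Step 2.** Replace $y$ by $Y\big(\sum_j\pi_j\tilde q_j\big)$. On the fourth visit to this step, return $y$. Otherwise go to Step 1.

The set $E'$ in Step 0 lies in $[s/t,1]$, and its intervals have length at most $w(t)$. Hence Lemma 5 applies and Algorithm 3 is well defined.

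The complete method nests $O(m)$ of these reductions, as specified in the proof of Theorem 1. Each stores $O(1)$ vectors and performs a fixed sequence of evaluations and linear combinations.

## 4. Convergence Analysis

We first analyze the three reductions, and then compare their total cost with the Green function.

**Lemma 6.** *Algorithm 1 solves $P(s,1)$. Consequently, $S(s,1)\le C\sqrt{t/s}\,S(t,1)$ for $0<s\le t$.*

**Proof.** We claim that $\|p'-y^*\|\le r/12$. If $t\le2s$, this follows from Lemma 4, since $(1/2+e^{-1})^{18}<1/12$.

Suppose that $t>2s$. Write $H=\nabla\Phi$ with $\Phi(y^*)=0$, and put $h=H(y_{k+1})$. By (8),
$$\|h+(t-s)(y_{k+1}-z_k)\|\le\frac{e^{-2}t}{1-e^{-2}}\|y_{k+1}-z_k\|\le(t-s)\|y_{k+1}-z_k\|.$$
Squaring gives $\langle h,y_{k+1}-z_k\rangle+\frac\tau2\|h\|^2\le0$. By convexity, the increment of
$$\sigma_k\Phi(y_k)+\tfrac12\|v_k-y^*\|^2$$
is at most $\sigma_{k+1}$ times that nonpositive expression. Since $\sigma_k\ge\tau k^2/4$, we obtain $\frac s2\|y_k-y^*\|^2\le2tr^2/k^2$. The claim follows.

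By induction on the number of remaining passes, the rest of the algorithm performs a proximal step from $p'$ at level $s'\le2s$. By Lemma 4, its output has $\|H(y)\|\le4sr/12\le e^{-1}sr$. The numbers of calls in successive passes are bounded by a geometric series with sum $C\sqrt{t/s}$. □

The next lemma shows that a short step controls a long one when the levels between them lie in a gap.

**Lemma 7.** *Let $F\in\mathcal F(E)$ with $F(0)=0$. Suppose that $(\alpha,\beta)\cap E=\emptyset$ and $0<2\alpha\le\beta$. Given $v$, define $x_\eta$ by $F(x_\eta)+\eta x_\eta=v$. Then, for $0<s\le t\le\beta$,*
$$\|F(x_s)\|\le6\|F(x_t)\|+6\sqrt{\alpha/s}\,\|v\|.$$

**Proof.** Normalize $f(0)=0$, so that $f\ge0$. Monotonicity gives $\|x_\eta\|\le\|v\|/\eta$. Put
$$\chi(\eta)=\tfrac12\|v\|^2-\eta\phi_{-\eta}(v)=\tfrac12\|F(x_\eta)\|^2+\eta f(x_\eta).$$
By Lemma 1(b) and (5),
$$-\chi'(\eta)=\langle F(x_\eta),x_\eta\rangle-f(x_\eta)\le\frac{\alpha\|v\|^2}{\eta^2}+\frac2\beta\chi(\eta).$$
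Multiplying by $e^{2\eta/\beta}$ and integrating gives $\chi(s)\le e^2(\chi(t)+\alpha\|v\|^2/s)$. Another application of (5) gives $\chi(t)\le\frac32\|F(x_t)\|^2+\alpha\|v\|^2/t$. Therefore
$$\|F(x_s)\|^2\le2\chi(s)\le30\big(\|F(x_t)\|^2+\alpha\|v\|^2/s\big).\qquad\square$$

**Lemma 8.** *Algorithm 2 solves $P(s,u)$. Consequently, under the conditions of its Step 0,*
$$S(s,u)\le36\,\frac{\log(\beta/\alpha)}{u'}\,S(t,u').$$

**Proof.** Put $\theta=e^{-u/2}$ and $\theta'=e^{-u'/2}$; both are at most $e^{-12}$. Consider one pass. Let $\bar y_j$ solve the proximal equation at $y_j$, and write
$$H_j=H(y_j),\qquad r_j=\|y_j-y^*\|,\qquad D_j=\|F(\bar y_j)-F(y_j)\|.$$
Apply Lemma 7 to $F(y_j+\cdot)-F(y_j)$ with $v=-H_j$. Here $x_t=\bar y_j-y_j$ and $x_s=y^*-y_j$. We obtain

$$\|H_j-s(y_j-y^*)\|\le6D_j+6\theta\|H_j\|,\qquad\text{and hence}\qquad\|H_j\|\le2sr_j+12D_j. \tag{12}$$

We must therefore show that $D_j$ becomes small.

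The starting point in Step 2 is at distance $D_j/t$ from $\bar y_j$. Thus the error
$$h_j=H_{j+1}+(t-s)(y_{j+1}-y_j)=\big(F(y_{j+1})-F(\bar y_j)\big)+t(y_{j+1}-\bar y_j)$$
satisfies $\|h_j\|\le\theta'^2D_j$. By monotonicity, each of the two summands on the right has norm at most $\|h_j\|$. Together with Lemma 4, this gives

$$\|F(y_{j+1})-F(y_j)\|\le2D_j,\qquad r_{j+1}\le(1-s/t)r_j+\theta'^2D_j/t. \tag{13}$$

Let $\tilde F=F(y_{j+1}+\cdot)-F(y_{j+1})=\nabla\tilde f$, with $\tilde f(0)=0$. Put
$$x_-=y_j-y_{j+1},\qquad x_+=\bar y_{j+1}-y_{j+1},\qquad B_\pm=\tilde F(x_\pm).$$
Then $\|B_+\|=D_{j+1}$, $\|B_-\|\le2D_j$, and

$$(t-s)x_-=H_{j+1}-h_j,\qquad B_++tx_+=-H_{j+1}. \tag{14}$$

Add these equations and take the inner product with $B_+$. Since $\langle B_+,x_+\rangle\ge0$,
$$D_{j+1}^2\le-(t-s)\langle B_+,x_-\rangle+D_{j+1}\|h_j\|.$$
Convexity gives $\tilde f(x_-)\ge0$ and $\tilde f(x_+)\le\langle B_+,x_+\rangle$. Hence, by (5),
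$$-\langle B_+,x_-\rangle\le\tilde f(x_-)-\tilde f(x_+)-\langle B_+,x_--x_+\rangle\le\alpha\|x_--x_+\|^2+\beta^{-1}\|B_--B_+\|^2 .$$
By (14), $t\|x_--x_+\|\le3\|H_{j+1}\|+2\|h_j\|$. Combining these estimates yields
$$D_{j+1}\le\|h_j\|+\theta\big(3\|H_{j+1}\|+2\|h_j\|\big)+\theta'(D_{j+1}+2D_j).$$
Insert (12) and (13), and absorb the terms containing $D_{j+1}$. The result is

$$D_{j+1}\le3\theta'D_j+7\theta sr_j. \tag{15}$$

By (13) and (15), $r_j+D_j/t$ is nonincreasing. Lemma 4 gives $r_0\le2r$ and $D_0\le\|H_0\|\le2tr$, so $r_j\le4r$ for all $j$. Since $(3\theta')^k\le e^{-ku'/4}\le\alpha/t$, inequality (15) gives $D_k\le30\theta sr$. Then (12) yields
$$\|H_k\|\le9sr,\qquad\|y_k-H_k/s-y^*\|\le234\,\theta r\le e^{-u/4}r .$$
In terms of the original $r$, the output of the sixth pass thus has residual at most $9e^{-5u/4}sr\le e^{-u}sr$. The number of calls is $6(k+1)\le36\log(\beta/\alpha)/u'$. □

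For narrow bands we need a nonlinear substitute for the Cayley–Hamilton theorem. Its proof uses the principle that a surjective near-isometry is nearly linear, which goes back to [19].

**Lemma 9.** *Let $\delta$, $E'$ and $\pi$ be as in Lemma 5, and let $G\in\mathcal F(E')$ with $G(0)=0$. For any $q_0$, put $q_{j+1}=G(q_j)$ and $z=\sum_j\pi_jq_j$. Then*
$$\|G(z)-q_0\|\le\tfrac\delta2\|q_0\|.$$

**Proof.** In this proof $R_\lambda$ and $\phi_\lambda$ refer to $G$, whose potential is normalized to vanish at $0$. Put $v=G(z)-q_0$ and $\eta=d^{4m+6}$. Every point of $E'$ is within $\eta^2$ of a node. We bound
$$M=\max_{i,\pm}\|R_{\lambda_i\pm\eta}v\|$$
from above and from below.

*Upper bound.* Fix $i$, and write $B=G-\lambda_iI$ and $R_\pm=R_{\lambda_i\pm\eta}$. The mappings
$$U_\pm=I\pm2\eta R_\pm=(B\pm\eta I)\circ(B\mp\eta I)^{-1}$$
fix $0$ and are inverse to each other. By Lemma 1, their Lipschitz constants are at most
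$$\max_{\xi\in E'}\Big|\frac{\xi-\lambda_i\pm\eta}{\xi-\lambda_i\mp\eta}\Big|\le1+\frac{3\eta}d .$$
So they change squared distances by a relative amount of at most $9\eta/d$. By polarization,

$$|\langle U_\pm x,U_\pm x'\rangle-\langle x,x'\rangle|\le27\eta\rho^2/d\qquad\text{for }\|x\|,\|x'\|\le\rho. \tag{16}$$

Suppose that $v=\sum_lc_lx_l$ with $\|v\|,\|x_l\|\le\rho$. By surjectivity, there is $x'$ with $\|x'\|\le\rho$ such that $U_\pm x'$ has length $\rho/2$ and points along $U_\pm v-\sum_lc_lU_\pm x_l$. Applying (16) to $v$ and to each $x_l$ gives

$$\Big\|R_\pm v-\sum_lc_lR_\pm x_l\Big\|\le\frac{27\rho}d\Big(1+\sum_l|c_l|\Big). \tag{17}$$

Since $\lambda_i\pi(\lambda_i)=1$, we can write $\lambda_i\pi(\xi)-1=(\xi-\lambda_i)\sum_{j<m}c_j\xi^j$ with $|c_j|\le\|\pi\|_1$. Consequently,
$$v=B(z)+\sum_jc_jB(q_j).$$
As $G$ is nonexpansive, $\|q_j\|\le\|q_0\|$. Hence (17) applies to this representation with $\rho=C_md^{-m}\|q_0\|$.

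For every $q$, we have $R_\pm(B(q)\mp\eta q)=q$, and $R_\pm$ is $2/\eta$-Lipschitz. Thus $\|R_\pm(B(q))\|\le3\|q\|$. It follows from (17) that

$$M\le C_md^{-2m-1}\|q_0\|. \tag{18}$$

*Lower bound.* Put $\Theta(\lambda)=\phi_\lambda(v)$. This function tends to $0$ as $\lambda\to\pm\infty$, and $\Theta'(\lambda)=\frac12\|R_\lambda v\|^2\ge0$ off $E'$. Since $\|R_\lambda v\|\ge\|v\|/(1+|\lambda|)$, it increases by at least $\|v\|^2/4$ on $(-\infty,-1]$. This increase must be lost across the nodes:

$$\sum_i\big(\Theta(\lambda_i-\eta)-\Theta(\lambda_i+\eta)\big)\ge\tfrac14\|v\|^2. \tag{19}$$

Fix $i$ and put $y_\pm=R_\pm v$, so that $B(y_\pm)=v\pm\eta y_\pm$. Let $\Delta$ be the expression inside the absolute value in (4), formed for $G$ with $x=y_-$ and $y=y_+$. Direct substitution gives
$$\Theta(\lambda_i-\eta)-\Theta(\lambda_i+\eta)=\Delta-\eta\langle y_+,y_-\rangle .$$
The interval $(\lambda_i+\eta,\lambda_i+2\eta)$ does not meet $E'$, so (4) gives $|\Delta|\le\eta\langle y_-,3y_--y_+\rangle$. Each term in (19) is therefore at most $5\eta M^2$, and $\|v\|^2\le20m\eta M^2$.

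Together with (18), this gives $\|v\|\le C_md^2\|q_0\|$. The constant does not depend on $K$, and $d\le\delta\le e^{-K}$. Taking $K$ large completes the proof. □

We now attach an accuracy and a cost to each level:
$$u(t)=\max\{K,\ \Gamma^{-1}\log(1/w(t))\},\qquad T(t)=S(t,u(t)).$$
Since $\Gamma\ge21$,

$$|u(s)-u(t)|\le|\log(t/s)|/21. \tag{20}$$

**Lemma 10.** *If $s\le t$ and $\log(t/s)\le4\max\{u(s),u(t)\}$, then $T(s)\le C_mT(t)$ and $\frac12\le u(s)/u(t)\le2$.*

**Proof.** By (20), the function $u$ is at least $\frac12\max\{u(s),u(t)\}$ on $[s,t]$. This proves the second claim. By dividing $[s,t]$ into eight logarithmically equal parts, it also reduces the first claim to the case $\log(t/s)\le u(t)$.

If $u(t)=K$, the claim follows from Lemma 6 and (9). Otherwise $w(t)=\delta^\Gamma$ with $\delta=e^{-u(t)}$, and we run Algorithm 3. At its current point $y$, put
$$\tilde F=F(y+\cdot)-F(y),\qquad G=I-(t-s)(\tilde F+tI)^{-1}.$$
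Then $G(0)=0$, and $G\in\mathcal F(E')$ by Lemma 1.

Let $\tau=\delta^{\Gamma+2}$. For any $z$, the vector $z'=F(Y(z))-F(y)+t(Y(z)-y)$ satisfies
$$\|z'-z\|\le\tau\|z\|,\qquad H(Y(z))-H(y)=G(z').$$
Let $q_j$ be the vectors of Lemma 9 with $q_0=-H(y)$. Since $G$ is nonexpansive, induction gives $\|\tilde q_j-q_j\|\le((1+\tau)^j-1)\|q_0\|$. By Lemma 9, the residual after Step 2 is at most
$$\Big(\tfrac\delta2+\delta^{-\Gamma}\big((1+\tau)^m-1\big)\Big)\|H(y)\|\le\delta\|H(y)\|.$$
After four passes it is at most $2\delta^4tr\le\delta^2sr\le e^{-u(s)}sr$. By (9), $T(s)\le(1+4m(\Gamma+2))T(t)$. □

The lower bound combines the extremal problem of [4] with the rotation argument of [20]. We include the proof for completeness.

**Lemma 11.** *For $0<\varepsilon<1$, we have $N(E,\varepsilon)\ge\log(1/\varepsilon)/(3g_E(0))$, even if only affine mappings are considered.*

**Proof.** Suppose that $k$ evaluations suffice. Clearly $k\ge1$. Put $D=2k+1$.

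Let $p^*$ minimize $\max_E|p|$ among real polynomials of degree at most $D$ with $p(0)=1$. The optimality condition provides finitely many points $\xi_j\in E$ where $|p^*|$ is maximal, and weights $\nu_j>0$ of sum one, such that $\sum_j\nu_jp^*(\xi_j)(p-p^*)(\xi_j)=0$ for all such $p$. By the Bernstein–Walsh inequality,
$$\sum_j\nu_jp(\xi_j)^2\ge\max_E|p^*|^2\ge e^{-2Dg_E(0)} .$$

Put $\Lambda=\operatorname{diag}(\xi_j)$, $z=(\sqrt{\nu_j})_j$ and $V_i=\operatorname{span}\{\Lambda z,\dots,\Lambda^iz\}$. Then $\|z\|=1$ and $\operatorname{dist}(z,V_D)\ge e^{-Dg_E(0)}$. Moreover, $\dim V_i=i$ for $i\le D$, since otherwise $V_D$ would be invariant under $\Lambda^{-1}$ and would contain $z$.

Start the method at $0$, and construct an isometry $Q$ as it runs. Before the $i$th query $y_i$, the map $Q$ is defined on $V_{2i-2}$. Extend it to $V_{2i-1}$ so that its range contains $y_i$, and then arbitrarily to $V_{2i}$. Answer with $Q\Lambda(Q^{-1}y_i-z)$. At the end, extend $Q$ to $V_D$ so that its range contains the output, and then to an orthogonal matrix.

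All answers agree with $F(y)=Q\Lambda Q^\top(y-Qz)$, whose zero is $Qz$. Hence $\varepsilon\ge e^{-Dg_E(0)}\ge e^{-3kg_E(0)}$. □

**Theorem 1.** *Let $E$ have the form (3), and let $0<\varepsilon\le(\beta_1-\alpha_1)/(2\beta_1)$. Then*
$$\frac{\log(1/\varepsilon)}{3\,g_E(0)}\le N(E,\varepsilon)\le C_m\frac{\log(1/\varepsilon)}{g_E(0)} .$$
*The upper bound is attained by a method that stores $O(m)$ vectors.*

**Proof.** The lower bound is Lemma 11. For the upper bound, put $s_0=\alpha_1/2$. We apply the preceding results to $F-s_0I\in\mathcal F(E-s_0)$, so that $S$, $T$, $u$, $w$ and $\gamma$ now refer to $E-s_0$. The smallest point of this set is $s_0$, and we denote its largest point by $L$. Equation (2) is an equation of level $s_0$, and $\gamma(s_0)=g_E(0)$.

Define
$$\Psi(t)=\gamma(t)T(t)/u(t).$$
We show that $\Psi(s_0)\le C_m$ by descending through the endpoints of $E-s_0$.

By (10) and (20), $T(Le^{u(L)})\le4$. Lemma 10 gives $T(L)\le C_m$, and Lemma 3(c) then gives $\Psi(L)\le C_m$.

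Let $\alpha<\beta$ be consecutive endpoints, and put $\ell=\log(\beta/\alpha)$. We claim that $\Psi(\alpha)\le C_m\Psi(\beta)$.

*Case 1: $\ell\le4\max\{u(\alpha),u(\beta)\}$.* The claim follows from Lemma 10 and the monotonicity of $\gamma$.

*Case 2: $\ell$ is larger, and $[\alpha,\beta]$ is a band.* Lemma 3(a) gives $u(\alpha)=u(\beta)=K$. By Lemma 6 and (9),

$$T(\alpha)\le C_m\sqrt{\beta/\alpha}\;T(\beta). \tag{21}$$

The factor $\sqrt{\beta/\alpha}$ cancels against the estimate for $\gamma$ in Lemma 3(a).

*Case 3: $\ell$ is larger, and $(\alpha,\beta)$ is a gap.* Put $s=\alpha e^{u(\alpha)}$ and $t=\beta e^{-u(\beta)}$. Then $\log(t/s)\ge\ell/2$, so $t\ge2s$. Lemma 10 and (9) give
$$T(\alpha)\le C_mS(s,u(\alpha)),\qquad S(t,u(\beta))\le C_mT(\beta).$$
Lemma 8 joins these estimates and yields

$$T(\alpha)\le C_m\frac{\ell}{u(\beta)}\,T(\beta). \tag{22}$$

Lemma 3(b) gives $\gamma(\alpha)\le C_m(u(\alpha)/\ell)\gamma(\beta)$, and the claim follows.

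There are $2m-1$ consecutive pairs, so

$$T(s_0)\le C_m\,u(s_0)/g_E(0). \tag{23}$$

Finally, $w(s_0)\ge(\beta_1-\alpha_1)/(2\beta_1)\ge\varepsilon$ and $\varepsilon\le1/2$. Hence $u(s_0)\le C_m\log(1/\varepsilon)$. Repeating $P(s_0,u(s_0))$ a total of $\lceil\log(1/\varepsilon)/u(s_0)\rceil$ times proves the upper bound. Each pair of endpoints used $O(1)$ nested reductions, which gives the storage bound. □

Algorithms 1 and 2 alone give an explicit estimate, with a constant that is exponential in $m$.

**Theorem 2.** *Let $E$ have the form (3), let $0<\varepsilon\le1/2$, and put*
$$\Pi(E)=\prod_{i=1}^m\sqrt{\frac{\beta_i}{\alpha_i}}\ \prod_{i=1}^{m-1}\Big(1+\log\frac{\alpha_{i+1}}{\beta_i}\Big).$$
*Then $N(E,\varepsilon)\le C^m\,\Pi(E)\log(1/\varepsilon)$. If $\beta_i\ge2\alpha_i$ for all $i$, then also $N(E,\varepsilon)\ge C^{-m}\,\Pi(E)\log(1/\varepsilon)$.*

**Proof.** Shift by $s_0$ as above; this at most doubles each ratio of endpoints. By (10) and Lemma 6, $S(L,1)\le C$. Across a band $[\alpha,\beta]$, Lemma 6 gives $S(\alpha,1)\le C\sqrt{\beta/\alpha}\,S(\beta,1)$.

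Across a gap with $\ell=\log(\beta/\alpha)$, we have $S(\alpha,1)\le C(1+\ell)S(\beta,1)$. For $\ell<49$ this follows from Lemma 6. For $\ell\ge49$, use Lemma 8 with $u=u'=24$, together with (9) and Lemma 6 at both ends. Multiplying these estimates and restarting proves the upper bound.

If all $\beta_i\ge2\alpha_i$, apply Lemma 3 to $E$ itself. Then $w\ge1/6$ at every endpoint. The three parts of that lemma and the monotonicity of $\gamma$ give $g_E(0)\le\gamma(\alpha_1)\le C^m/\Pi(E)$. Now use Lemma 11. □

The linear conjugate gradient method needs no spectral information. Asymptotically, the same is possible here.

**Theorem 3.** *There is one deterministic method, given only $x_0$ and evaluations of $F$, with the following property. If $F\in\mathcal F(E)$ for a set $E$ of the form (3), its current point $x_N$ after $N$ evaluations satisfies*
$$\limsup_{N\to\infty}\|F(x_N)\|^{1/N}\le e^{-g_E(0)/C_m}.$$

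**Proof.** Enumerate the sets $E_1,E_2,\dots$ of the form (3) with rational endpoints, and let $m_j$ be the number of bands of $E_j$. The construction behind (23) gives a procedure with a fixed number $T_j$ of evaluations, which can be run on any mapping. If $F\in\mathcal F(E_j)$, it reduces $\|F\|$ by the factor $e^{-u_j}$, where $u_j/T_j\ge g_{E_j}(0)/C_{m_j}$.

After $N$ evaluations, call $j$ available if $T_1+\dots+T_j\le\sqrt N$ and $j$ has not been discarded. From the current point, run the available procedure with the largest $u_j/T_j$. Accept its output if the residual falls by the factor $e^{-u_j}$. Otherwise keep the current point and discard $j$. If no index is available, evaluate $F$ at the current point.

Green functions converge along decreasing sequences of compact sets [15]. So some $E_j\supset E$ has $m$ bands and $g_{E_j}(0)\ge g_E(0)/2$. This index is never discarded. Once it is available, every accepted run lowers $\log\|F\|$ by at least $u_j/T_j$ per evaluation. Rejected runs and the unfinished run account for at most $2\sqrt N$ evaluations. □

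**Corollary 1.** *Let $A-I$ be symmetric positive definite, and suppose that $\sigma(A)+[-1,1]\subset E$ with $E$ of the form (3). Then the upper bounds of Theorems 1–3 hold for the SOCAVE (1), for every $b$ and every product of second-order cones. Each evaluation costs one product with $A$ and $O(n)$ further operations.*

**Proof.** Apply Proposition 2. □

## 5. Examples

The following examples are analytical. Throughout, $0<\varepsilon\le1/2$.

**Example 1** (two clusters). Let $A$ be symmetric with $\sigma(A)\subset[1+\mu,2]\cup[\kappa,2\kappa]$, where $0<\mu\le1/2$ and $\kappa\ge5$. Take $E=[\mu,3]\cup[\kappa-1,2\kappa+1]$. By Theorem 2, Equation (1) is solved with
$$O\big(\mu^{-1/2}\log\kappa\,\log(1/\varepsilon)\big)$$
evaluations. The standard bound for Nesterov's method is of order $\sqrt{\kappa/\mu}$ per digit.

For comparison, run MSCG with $A=\operatorname{diag}(1+\mu,\kappa,\dots,\kappa)$, $b=\mu e_1$ and $x_0=0$, so that $x^*=e_1$. All vectors remain multiples of $e_1$. The identity $\langle F(x_k),d_k\rangle=-\|F(x_k)\|^2$ of [1] then forces $d_k=-F(x_k)$, and the projection step returns the trial point. The step sizes in [1] are at most one, so $\|x_k-x^*\|\ge(1-\mu)^k$. Thus MSCG needs at least $\log(1/\varepsilon)/(2\mu)$ iterations.

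**Example 2** (outliers). Let $A$ be symmetric, with all eigenvalues in $[1+\mu,\rho]$ except for $k\ge1$ known larger ones, where $\mu>0$. Then (1) is solved with
$$C_k\sqrt{\rho/\mu}\,\log(1/\varepsilon)$$
evaluations, however large the outliers are.

To see this, let $E$ be the union of $[\mu,\rho+1]$ and the intervals of radius one about the outliers. It has at most $k+1$ bands, each of length at most $k\beta_1$, and $\beta_1\le\rho+1+2k$. In the proof of Theorem 1, every gap $(\alpha,\beta)$ has $w(\beta)\le2k\alpha/\beta$. Hence the factor $\ell/u(\beta)$ in (22) is at most $C_k$. The factor in (21) is at most $C_k$ for every band except the first. Therefore $T(s_0)\le C_k\sqrt{\rho/\mu}$.

**Example 3** (rotating eigenspaces). Let $Q_\vartheta$ be the rotation of $\mathbb R^2$ by $\vartheta$, and let $\kappa\ge3$. Put
$$M(\vartheta)=Q_\vartheta\operatorname{diag}(3/2,\,3\kappa/2)\,Q_\vartheta^\top,\qquad\vartheta(x)=\frac c\kappa\log(1+\|x\|^2),\qquad f(x)=\tfrac12\langle x,M(\vartheta(x))x\rangle .$$
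Differentiation gives $\|\nabla^2f(x)-M(\vartheta(x))\|\le Cc$ for $0<c\le1$. For a small absolute constant $c$, Proposition 1 therefore gives $\nabla f\in\mathcal F([1,2]\cup[\kappa,2\kappa])$.

The eigenvectors of $\nabla^2f$ turn through all directions, so $f$ has no decomposition of the kind assumed in [11]. Theorem 2 still gives $O(\log\kappa\,\log(1/\varepsilon))$ evaluations from every initial point.

## 6. Conclusions

For gradient equations whose spectrum lies in a fixed number of positive intervals, nonlinearity changes the worst-case evaluation complexity at small $\varepsilon$ by only a constant factor. The resulting methods use only values of $F$, store $O(m)$ vectors, and apply to SOCAVEs with $A-I$ symmetric positive definite. Our constants are large, and we make no claim about practical performance.

Three questions remain open. (i) Can the constant in Theorem 1 be made independent of $m$? (ii) Does the theorem extend to spectra on both sides of the origin? Inequality (4) remains valid there, but Algorithms 1 and 2 rely on monotonicity. (iii) Can a simple adaptive recurrence replace the enumeration in Theorem 3?
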